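# The Price of Accuracy in Robust Scatter Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Minimum Covariance Determinant (MCD) and the Minimum Volume Ellipsoid (MVE) are the classical high-breakdown estimators of multivariate location and scatter. Both are NP-hard, so software only approximates them. We ask what a guaranteed accuracy costs. For $0\le\theta<1$ and inputs of size polynomial in the dimension $d$, the optimal determinant of either problem can be approximated within a factor $\exp(d^\theta)$ in time $2^{O(d^{2-\theta}\log d)}$. We prove that the exponent $2-\theta$ cannot be lowered, unless 3-SAT formulas of size $s$ can be decided in randomized time $2^{O(s^{1-\delta})}$ for some $\delta>0$. Under this assumption, even a constant factor costs $2^{d^{2-o(1)}}$. The hard data sets are regular: every large subset has a covariance matrix comparable to that of the whole set. On $n$ regular points, in contrast, S-estimators with a smooth loss such as the biweight can be approximated within $1+\zeta$ in time $(n/\zeta)^{O(d)}$.

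**Keywords:** Robust statistics, computational statistics, minimum covariance determinant, hardness of approximation, exponential-time algorithms

## 1 Introduction

The MCD and the MVE [13] fit location and scatter to the most concentrated part of a data set. Bernholt [2] proved that they are NP-hard, along with seven other robust estimators, and called for estimators designed with computation in mind. All his proofs rest on one fact: a robust estimator detects an exact fit, that is, a hyperplane through many of the points.

This does not say what the estimators cost. An exact fit can be found in time $n^{O(d)}$, whereas the exact MCD algorithm of Bernholt and Fischer [3] takes time $n^{O(d^2)}$. Moreover, statisticians seldom face an exact fit and never need the exact optimum. We therefore study approximation, including on data that are far from any exact fit. We obtain the following results:

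- **Upper bound (Theorem 3.2).** Trying all suitably weighted subsamples of size about $d+d^2/\lambda$ approximates the MCD and the MVE within a factor $e^\lambda$.
- **Lower bound (Theorem 5.1, the main result).** Let $0\le\theta<1$. If the randomized form of the satisfiability hypothesis of Section 2 holds, then neither estimator can be approximated within $\exp(d^\theta)$ in time $2^{O(d^a)}$ for any $a<2-\theta$. This holds already for $\mathrm{poly}(d)$ points that are regular and in general position.
- **A cheaper estimator (Theorem 4.2 and Lemma 4.3).** On regular data, S-estimators whose loss has a Lipschitz derivative can be approximated within $1+\zeta$ in time $(n/\zeta)^{O(d)}$. Arbitrary outliers may be added if their fraction stays a suitable constant below the breakdown point.

For $\lambda=d^\theta$, the first two results match up to a factor $d^{o(1)}$ in the exponent. So, under the hypothesis, no algorithm substantially improves on exhaustive resampling at any of these accuracies. In particular, FAST-MCD [14] cannot guarantee the factor $\exp(d^{0.99})$, even if it runs polynomially many steps from every one of the $\binom n{d+1}$ elemental subsets. These are worst-case statements, and the number of covered points is not relaxed.

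The closest work on approximation is by Gao, Shan, Srinivas and Vijayaraghavan [7]. For ellipsoids of condition number $\beta$, they obtain a volume factor $O(\beta)^{\gamma d}$ in polynomial time while missing $O(1/\gamma)$ times as many points. Building on Hardt and Moitra [8], they also exclude a factor $\beta^{\Omega(d)}$ with a small loss of coverage, under the Small Set Expansion conjecture. These results concern polynomial time. We know of no earlier lower bound for approximating either estimator within a constant factor whose exponent is superlinear in $d$.

Section 2 fixes the problems and the complexity assumption. Section 3 gives the resampling algorithm. Section 4 treats S-estimators and draws a conclusion for the design of estimators. Section 5 contains the lower bounds. We use the following notation:

- $\bar x_S$ and $C(S)$: the mean and the covariance matrix, with divisor $|S|$, of a multiset $S$.
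- $\|x\|_\Sigma^2=x^\top\Sigma^{-1}x$: the squared Mahalanobis norm.
- $\|A\|$ and $\|A\|_F$: the operator norm and the Frobenius norm.
- $A\preceq B$: the matrix $B-A$ is positive semidefinite.

Running times omit factors polynomial in the input length.

## 2 Some notes on approximation and exponential time

**Definition 2.1 (MCD and MVE problems)** *Given a multiset $X$ of $n$ rational points in $\mathbb R^d$ and a fixed $0<\varepsilon\le 1/2$, let $h=\lceil(1-\varepsilon)n\rceil$.*

- *MCD: find $S\subseteq X$ with $|S|=h$ that minimizes $\det C(S)$.*
- *MVE: find an ellipsoid $\{x:\|x-c\|_\Sigma\le1\}$ containing at least $h$ points that minimizes $\det\Sigma$.*

*The infimum is denoted by $\mathrm{OPT}$. An approximation within a factor $F$ is a feasible solution of value at most $F\cdot\mathrm{OPT}$.*

The value $\det\Sigma$ is proportional to the squared volume. If $\mathrm{OPT}=0$, a hyperplane through $h$ points counts as a solution. All proofs also work for $h=\lfloor(n+d+1)/2\rfloor$.

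**Definition 2.2 (Regular data)** *$X$ is $(\alpha,K)$-regular if $C(X)$ is nonsingular and $C(S)\succeq C(X)/K$ for all $S\subseteq X$ with $|S|\ge\alpha|X|$.*

This condition is affine invariant. It excludes exact fits and nearly exact fits.

Since $\log\det B\le\operatorname{tr}B-d$, all $S$, $c$ and $\Sigma\succ0$ satisfy

$$\log\det C(S)\le\log\det\Sigma+\frac1{|S|}\sum_{x\in S}\|x-c\|_\Sigma^2-d,\tag{1}$$

with equality for $(c,\Sigma)=(\bar x_S,C(S))$. This is the inequality behind the concentration step of [14]. It implies that a nonsingular optimal MCD subset consists of $h$ points nearest to its own mean in its own Mahalanobis norm.

NP-hardness cannot distinguish $2^d$ from $2^{d^2}$, so we need a quantitative assumption. We use the randomized form of the *satisfiability hypothesis* of Stearns and Hunt [16]:

> For no $\delta>0$ can 3-SAT formulas with $s$ variables and clauses be decided by a bounded-error randomized algorithm in time $2^{O(s^{1-\delta})}$.

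This is weaker than the randomized Exponential Time Hypothesis (ETH). The distinction matters, since Kumabe [9] reports manuscripts that claim to refute ETH. We do not use ETH. Theorem 5.1 is stated as a reduction and transfers whatever exponent 3-SAT really has.

**Definition 2.3 (Gap Independent Set problem)** *Given a graph $G$ with $m$ vertices and maximum degree at most $\Delta$, and an integer $k\le m$, distinguish between two cases.*

- *YES: there is an independent set of size $k$.*
- *NO: all independent sets have size less than $k-\gamma m$.*

There are absolute constants $\Delta\ge2$ and $0<\gamma<1$ such that 3-SAT reduces to this problem in polynomial time with $m=s(\log s)^{O(1)}$. This follows from Dinur's quasi-linear PCP theorem [6] and the linear-size reductions of [12]. We fix these constants.

## 3 Resampling with larger subsets

The usual resampling algorithms draw $d+1$ points. Larger subsamples give better guarantees. This section is an application of known ideas: core sets for enclosing ellipsoids appear in [10], and the following exchange argument is from optimal design [11]. For a multiset $T\subset\mathbb R^{d+1}$, let $M(T)=|T|^{-1}\sum_{y\in T}yy^\top$.

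**Lemma 3.1** *Let the finite set $Y$ span $\mathbb R^{d+1}$ and let $s>d$. There is a multiset $T$ of $s$ elements of $Y$ with $y^\top M(T)^{-1}y\le(d+1)s/(s-d)$ for all $y\in Y$.*

**Proof.** Let $T$ maximize $\det M(T)$. Fix $y\in Y$ and put $A=sM(T)+yy^\top$. Deleting one of the $s+1$ terms $zz^\top$ multiplies $\det A$ by $1-z^\top A^{-1}z$. The numbers $z^\top A^{-1}z$ sum to $d+1$. By maximality, $\ell=y^\top A^{-1}y$ is the smallest of them, so $\ell\le(d+1)/(s+1)$. The Sherman–Morrison formula gives $y^\top M(T)^{-1}y=s\ell/(1-\ell)$, and the bound follows. □

**Theorem 3.2** *For every $\lambda>0$, the MCD and the MVE can be approximated within $e^\lambda$ in deterministic time $n^{O(d+d^2/\lambda)}$.*

**Proof.** We test in time $n^{O(d)}$ whether $h$ points lie on a hyperplane, so assume $\mathrm{OPT}>0$. Let $s=d+\lceil(d+1)^2/\lambda\rceil$. Then $((s+1)/(s-d))^{d+1}\le e^\lambda$. Identify each point $x$ with $y=(1,x)$. With this identification,

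$$\det M(T)=\det C(T),\qquad y^\top M(T)^{-1}y=1+\|x-\bar x_T\|_{C(T)}^2.$$

*MVE.* For each multiset $T$ of $s$ points with $C(T)\succ0$, dilate the ellipsoid with center $\bar x_T$ and shape $C(T)$ until it covers $h$ points. Return the smallest of these ellipsoids.

To analyze this, apply Lemma 3.1 to the points of an optimal ellipsoid $(c,\Sigma)$. They all satisfy $\|x-\bar x_T\|^2_{C(T)}\le d(s+1)/(s-d)$. Also $\operatorname{tr}(\Sigma^{-1}C(T))\le1$, so $\det(d\,C(T))\le\det\Sigma$ by the AM–GM inequality. The factor is at most $((s+1)/(s-d))^d$.

*MCD.* If $s\ge n$, try all subsets. Otherwise, for each multiset $T$ of $s$ vectors $y/\sqrt{\ell}$ with $y$ a data point and $\ell\in\{1/s,2/s,\dots,n\}$, take the set $S'$ of the $h$ points with smallest $y^\top M(T)^{-1}y$. Return the best $S'$.

Let $S$ be optimal. For $y\in S$ put $\ell(y)=\lceil s\,y^\top M(S)^{-1}y\rceil/s$. These numbers are at most $h$, and their average is at most $d+1+1/s$. Apply Lemma 3.1 to the vectors $y/\sqrt{\ell(y)}$. The resulting $T$ satisfies

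$$\operatorname{tr}(M(S)^{-1}M(T))\le1,\qquad \operatorname{tr}(M(T)^{-1}M(S'))\le(d+1)^2\,\frac{s+1}{s-d}.$$

Applying the AM–GM inequality to both traces gives $\det M(S')\le e^\lambda\det M(S)$. □

## 4 Smoothness and the design of robust estimators

The MCD and the MVE either accept a point or reject it. S-estimators [5] reduce its weight gradually. Fix a function $\rho:[0,\infty)\to[0,1]$ with $\rho(0)=0$, $\rho'>0$ on $(0,1)$ and $\rho=1$ on $[1,\infty)$. We assume that $\rho'$ is $L$-Lipschitz on $[0,\infty)$, where $L\ge1$, and that $\rho$ and $\rho'$ can be evaluated in polynomial time. Note that $\rho'\le L$. Tukey's biweight $\rho(r)=1-\max(1-r,0)^3$ is an example. In this section, implied constants depend only on $\rho$.

**Definition 4.1 (S-estimator problem)** *Given $X$ and a fixed $0<\varepsilon\le1/2$, minimize $\det\Sigma$ over $c$ and $\Sigma\succ0$ subject to*

$$\frac1n\sum_i\rho(r_i)\le\varepsilon,\qquad r_i=\|x_i-c\|^2_\Sigma.$$

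*The slope of a solution is $\frac1n\sum_i r_i\rho'(r_i)$.*

The slope is the usual normalizing factor in the estimating equations. Although the problem has about $d^2/2$ unknowns, we show that near an optimum its Lagrangian is nonconvex in only $O(d/\text{slope})$ directions. We search these directions on a grid, as Vavasis [17] did for indefinite quadratic programs.

**Theorem 4.2** *Given $X$ and $\kappa,\zeta\in(0,1)$, there is a deterministic algorithm with running time $(n/(\kappa\zeta))^{O(d/\kappa)}$ and the following guarantee. If the S-estimator problem has an optimal solution of slope at least $\kappa$, it returns a feasible solution whose determinant is within $1+\zeta$ of the optimum.*

**Proof.** Let $(c^*,\Sigma^*)$ be such a solution, with squared distances $r_i$ and slope $\kappa^*\ge\kappa$. The constraint is active, and its gradient is nonzero because $\kappa^*>0$. The Lagrange conditions are

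$$\sum_i\rho'(r_i)(x_i-c^*)=0,\qquad \Sigma^*=\frac{\lambda^*}n\sum_i\rho'(r_i)(x_i-c^*)(x_i-c^*)^\top,\qquad\lambda^*=\frac d{\kappa^*}.\tag{2}$$

Let $\eta$ be a sufficiently small constant times $(\kappa\zeta/d)^4$. The algorithm enumerates all possibilities for the guesses below. We analyze the correct ones.

*The center.* By (2), the points with $\rho'(r_i)>0$ span $\mathbb R^d$ affinely, and their convex hull contains $c^*$. Guess a simplex $p_0,\dots,p_d$ of maximal volume among them. By Cramer's rule, $c^*=p_0+\sum_j a_j(p_j-p_0)$ with $|a_j|\le1$. Guess the $a_j$ on a grid of mesh $\eta/d$. Since $\|p_j-p_0\|_{\Sigma^*}\le2$, we obtain $c$ with $\|c-c^*\|_{\Sigma^*}\le\eta$. Also guess $0<\lambda\le d/\kappa$ with $|\lambda-\lambda^*|\le\eta$.

*A rough shape.* Omit from the sum for $\Sigma^*$ the terms with $r_i\le\kappa/(2Ld)$. Their total trace relative to $\Sigma^*$ is at most $1/2$, so the rest lies between $\Sigma^*/2$ and $\Sigma^*$. By the theorem of Batson, Spielman and Srivastava [1], every sum $B$ of positive semidefinite rank-one $d\times d$ matrices has a nonnegative reweighting $B'$ with at most $9d$ terms and $B\preceq B'\preceq4B$. Hence there are at most $9d$ points and weights $b_i$ with

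$$\tfrac12\Sigma^*\preceq\sum_i b_i(x_i-c^*)(x_i-c^*)^\top\preceq4\Sigma^*.$$

Here $r_i<1$ and $b_i\le4/r_i\le8Ld/\kappa$. Guess these points and their weights, rounded up to multiples of $1/(9d)$, and replace $c^*$ by $c$. This gives a matrix $\Sigma_0$ with $\Sigma^*/3\preceq\Sigma_0\preceq6\Sigma^*$.

Change coordinates so that $c=0$ and $\Sigma_0=I$. Then $A^*=(\Sigma^*)^{-1}$ lies in the convex set $\mathcal A=\{A:I/4\preceq A\preceq8I\}$.

*The nonconvex directions.* On symmetric matrices define

$$g(A)=\frac1n\sum_i\rho(x_i^\top Ax_i),\qquad H(A)=\frac1n\sum_{\|x_i\|\le2}(x_i^\top Ax_i)^2.$$

Points with $\|x_i\|>2$ contribute a constant to $g$ on $\mathcal A$. Hence $g+\frac L2H$ is convex on $\mathcal A$.

With respect to the Frobenius inner product, the quadratic form $H$ has trace at most 16. Let $\Pi$ project onto its eigenvectors with eigenvalue above $1/(128\lambda L)$. Then $\Pi$ has rank $O(d/\kappa)$, and

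$$\lambda LH(A)\le\tfrac1{128}\|A\|_F^2+16\lambda L\|\Pi A\|_F^2.$$

Guess $B$ in the range of $\Pi$ with $\|B-\Pi A^*\|_F\le\eta$. As $\|A^*\|_F\le8\sqrt d$, there are $(d/\eta)^{O(d/\kappa)}$ choices. The function $-\log\det$ is $\frac1{64}$-strongly convex on $\mathcal A$. Therefore

$$F(A)=-\log\det A+\lambda g(A)+8\lambda L\|\Pi A-B\|_F^2$$

is $\frac1{128}$-strongly convex on $\mathcal A$. It can be minimized to any required precision in polynomial time.

With exact values of $c$, $\lambda$ and $B$, equation (2) would give $\nabla F(A^*)=0$. The map $x\mapsto\rho'(x^\top A^*x)xx^\top$ is $O(1)$-Lipschitz, so our guesses give $\|\nabla F(A^*)\|_F=O(d\eta/\kappa)$. By strong convexity, the minimizer $\hat A$ satisfies $\|\hat A-A^*\|_F=O(d\eta/\kappa)$.

*Feasibility.* Let $u=\min\{\zeta/(8d),\kappa/(4L)\}$. Terms with $r_i>2$ do not change when $r_i$ is multiplied by $1-u$. Taylor's formula for the other terms gives

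$$\frac1n\sum_i\rho((1-u)r_i)\le\varepsilon-u\kappa+2Lu^2\le\varepsilon-\frac{u\kappa}2.$$

Replacing $(c^*,A^*)$ by $(c,\hat A)$ changes the left side by $O(d\eta/\kappa)\le u\kappa/4$. So the pair $(c,((1-u)\hat A)^{-1})$ is feasible, with a margin that can be verified. Its determinant is at most $(1-u)^{-d}\exp(O(d^{3/2}\eta/\kappa))\det\Sigma^*\le(1+\zeta)\det\Sigma^*$.

The algorithm returns the best candidate that it verifies to be feasible. The total number of guesses is $(n/(\kappa\zeta))^{O(d/\kappa)}$. □

**Lemma 4.3** *Let $0<\alpha\le\varepsilon/2$. Suppose that deleting at most $(\varepsilon-2\alpha)n$ points from $X$ leaves an $(\alpha,K)$-regular set $X'$. Then an optimal solution of the S-estimator problem exists, and its slope is at least a constant $\kappa_0(\alpha,K,\rho)>0$.*

**Proof.** A feasible solution has $r_i<1$ for at least $\alpha n$ points of $X'$. By regularity, this bounds $\Sigma^{-1}$. The feasible solutions with bounded determinant thus form a compact set, and an optimum $(c,\Sigma)$ exists.

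Let $S\subseteq X'$ with $|S|\ge\alpha n$, and put $t=\operatorname{tr}(\Sigma^{-1}C(X'))$. Then $\|\bar x_S-\bar x_{X'}\|_\Sigma^2\le t/\alpha$ and $t\le K\operatorname{tr}(\Sigma^{-1}C(S))$. Hence

$$\operatorname*{avg}_{X'}r_i\le t+\frac{2t}\alpha+2\|\bar x_S-c\|^2_\Sigma\le\frac{3K}\alpha\operatorname*{avg}_S r_i.\tag{3}$$

Choose $0<\delta<1/2$ with $\rho(1-\delta)\ge1/(1+\alpha)$ and $3KL\delta<2\alpha^2$. Put $\kappa_0=\frac\alpha2\min_{\delta\le r\le1-\delta}r\rho'(r)$.

At most $(\varepsilon+\alpha/2)n$ points have $r_i>1-\delta$. If the slope were below $\kappa_0$, fewer than $\alpha n/2$ points would have $\delta\le r_i\le1-\delta$. Then at least $(1-2\varepsilon+\alpha)n\ge\alpha n$ points of $X'$ would have $r_i<\delta$. By (3), the average of $\rho(r_i)$ over $X'$ would be below $2\alpha$, and the average over $X$ below $\varepsilon$. This is impossible, because the constraint is active at an optimum. □

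For fixed $\alpha$ and $K$ and $n=\mathrm{poly}(d)$, the S-estimator therefore reaches the factor $1+1/\mathrm{poly}(d)$ in time $2^{O(d\log d)}$. We show next that, under the hypothesis of Section 2, the MCD and the MVE need $2^{d^{2-o(1)}}$ on the same class of data, even for a constant factor. This suggests a design rule in the spirit of [2]: the weight of a point should be a Lipschitz function of its distance.

## 5 Hardness of approximating the MCD and the MVE

**Theorem 5.1** *Fix $0<\varepsilon\le1/2$ and $0<\alpha<1$. There is a constant $K$ such that the following holds for all fixed $0\le\theta<1$ and $a,C>0$.*

*Suppose that a bounded-error randomized algorithm approximates the MCD, or the MVE, within $\exp(Cd^\theta)$ in time $2^{O(d^a)}$. It need only work on $(\alpha,K)$-regular sets of $n\le d^{40}$ points in general position with integer coordinates of $O(\log d)$ bits.*

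*Then, for every $b>a/(2-\theta)$, 3-SAT has a bounded-error randomized algorithm with running time $2^{O(s^b)}$. In particular, the randomized satisfiability hypothesis implies $a\ge2-\theta$.*

The theorem also applies to the estimate itself.

**Corollary 5.2** *The same conclusion holds for an algorithm that outputs $(c,\Sigma)$ such that, for some optimal MCD subset $S$, the Kullback–Leibler divergence satisfies $\mathrm{KL}\big(N(\bar x_S,C(S))\,\|\,N(c,\Sigma)\big)\le Cd^\theta$.*

**Proof.** Let $S'$ consist of the $h$ points with smallest $\|x-c\|_\Sigma$. The right side of (1) for $S'$ is at most the right side for $S$. The latter equals $\log\det C(S)+2\,\mathrm{KL}$. So $S'$ is an approximation within $\exp(2Cd^\theta)$. □

We derive the theorem from a reduction that places a graph with $m$ vertices in a dimension as small as about $\sqrt m$.

**Proposition 5.3** *For each $\alpha$ there is a $K$ with the following property. Fix $\varepsilon$, a number $0<\xi<1/2$, and one of the two problems. Given a Gap Independent Set instance and $d$ with $m^{1/2+\xi}\le d\le m$, one can compute in randomized polynomial time a number $v$ and a set $X$ of $m^{20}$ points of $\mathbb Z^d$, in general position and with $O(\log m)$-bit coordinates. With probability $1-o(1)$, the set $X$ is $(\alpha,K)$-regular and*

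$$\text{YES}\Rightarrow\log\mathrm{OPT}\le v,\qquad\text{NO}\Rightarrow\log\mathrm{OPT}\ge v+d^2/m^{1+\xi}.$$

**Proof of Theorem 5.1.** Take $\xi<(1-\theta)/2$ and $d=\lceil m^{(1+2\xi)/(2-\theta)}\rceil$. For large $m$, this $d$ is admissible, and the gap $d^2/m^{1+\xi}\ge d^\theta m^\xi$ exceeds $Cd^\theta$. So the assumed algorithm decides the instance in time $2^{O(m^{a(1+2\xi)/(2-\theta)})}$. Now use $m=s(\log s)^{O(1)}$ and choose $\xi$ small enough. □

The rest of the section proves Proposition 5.3. Asymptotic notation refers to $m\to\infty$, and its constants may depend on $\varepsilon$ and $\xi$.

### 5.1 The common background

Let $n=m^{20}$. We first work with real coordinates. Both reductions use three kinds of points:

- **Gadget points** encode the graph. There are $o(n)$ of them, their norms lie in $[1.9\sqrt d,\,2.1\sqrt d]$, and the sum of $xx^\top$ over them has operator norm $o(n)$. The reduction specifies the number $g$ of gadget points that a solution should keep.
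- **Inner points** are $h-g$ independent uniform points on the sphere of radius $\sqrt d$.
- **Outer points** make up the rest. They are independent and uniform on the sphere of radius $\Lambda\sqrt d$, where $\Lambda$ is a large absolute constant.

**Lemma 5.4** *With probability $1-o(1)$ the following statements hold.*

1. *The data are $(\alpha,K)$-regular for a constant $K=K(\alpha)$. Every $h$-subset satisfies $C(S)\succeq c_0I$ for an absolute constant $c_0>0$.*
2. *Every optimal MCD subset contains all inner points and no outer point.*
3. *An ellipsoid that contains $h$ points and has $\det\Sigma\le(9d)^d$ contains fewer than $m^{15}$ outer points.*
4. *The mean and the second moment matrix of the inner points are within $m^{-7}$ of $0$ and $I$, in Euclidean and Frobenius norm.*

**Proof.** Consider two samples of size $\Theta(n)$: the inner points, and the outer points divided by $\Lambda$. By Chebyshev's inequality, their moment tensors of order at most 4 are within $m^{-7}$ of their expectations. This gives statement 4.

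Slabs and ellipsoids have VC dimension $O(d^2)$. So the number of sample points in each such set is within $m^{12}$ of its expectation [18, Chapter 8].

A one-dimensional marginal of the sphere of radius $\sqrt d$ has density at most 1 and fourth moment at most 3. Thus, for a subset $P$ of either sample and every constant $f>0$,

$$|P|\ge fn\ \Rightarrow\ \sum_{x\in P}(x-c)(x-c)^\top\succeq\frac{f^3n}{128}I\quad\text{for all }c,\tag{4}$$

$$|P|\le fn\ \Rightarrow\ \sum_{x\in P}xx^\top\preceq2\sqrt f\,nI.\tag{5}$$

For (4), note that a slab of half-width $f/8$ contains at most $fn/2$ sample points. Inequality (5) follows from Cauchy–Schwarz and holds for all $f>0$ simultaneously.

*Statement 1.* A set of at least $\alpha n$ points contains $\alpha n/3$ points from one of the samples, so (4) applies. Moreover, $C(X)\preceq5\Lambda^2I$ by (5).

*Statement 2.* An $h$-subset without outer points differs from the set of inner points in $o(n)$ points. By (5) and the assumption on the gadget, its mean has norm $o(1)$ and its covariance is $I+o(1)$ in operator norm. Hence an optimal subset $S$ has $\det C(S)\le2^d$.

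By (4), $S$ then contains fewer than $fn$ outer points, where $f=(300/\Lambda^2)^{1/3}$. By (5), its second moment matrix has norm at most an absolute constant times $\Lambda^{5/3}$. So $\|x-\bar x_S\|^2_{C(S)}$ is at least an absolute constant times $\Lambda^{1/3}d$ for outer points. For all other points it is at most $5d/c_0$.

Since $S$ consists of $h$ nearest points, it contains no outer point when $\Lambda$ is large. Therefore $C(S)=I+o(1)$ and $\|\bar x_S\|=o(1)$. Now every inner point is strictly nearer than every gadget point, so $S$ contains all inner points.

*Statement 3.* Let the ellipsoid have center $c$ and contain the $h$-subset $S$. From $\operatorname{tr}(\Sigma^{-1}C(S))\le1$ we get $\operatorname{tr}(d\Sigma^{-1})\le d/c_0$. Also $\det(d\Sigma^{-1})\ge9^{-d}$. Any subset of the eigenvalues of $d\Sigma^{-1}$ has product at most $e^{d/c_0}$. So at least half of the eigenvalues exceed an absolute constant $c_1>0$.

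Let $\Pi$ project onto the corresponding eigenvectors. Points of the ellipsoid satisfy $\|\Pi(x-c)\|^2\le d/c_1$. A random outer point has $\mathbb E\|\Pi(x-c)\|^2\ge\Lambda^2d/2$. For large $\Lambda$, concentration of Lipschitz functions on the sphere [18, Chapter 5] shows that it lies in the ellipsoid with probability $e^{-\Omega(d)}$. The ellipsoid therefore contains at most $ne^{-\Omega(d)}+m^{12}<m^{15}$ outer points. □

**Rounding.** Moving every point by at most $m^{-5}$ changes $\log\mathrm{OPT}$ by $o(1)$. Indeed, every $h$-subset has $C(S)\succeq c_0I$, and every ellipsoid covering an $h$-subset has all semi-axes at least $\sqrt{c_0}$. Regularity is preserved after doubling $K$.

Take a prime in $(n,2n]$. Multiply the data by $m^{30}$, and round the $i$-th point to a nearby integer vector congruent to $(i,i^2,\dots,i^d)$ modulo this prime. The displacement, in the original scale, is below $m^{-5}$. By the Vandermonde determinant, the rounded points are in general position. Scaling shifts $\log\mathrm{OPT}$ by a known amount.

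It remains to construct gadgets with explicit thresholds for $\log\mathrm{OPT}$ that are at least $2d^2/m^{1+\xi}$ apart.

### 5.2 Minimum Volume Ellipsoid

Each vertex will be represented by one off-diagonal entry of the matrix of the ellipsoid. Let $p=\lfloor d/2\rfloor$ and $D=\lceil8m/p\rceil\le9m/p$. A *cell* is a pair $(i,j)$ with $1\le i\le p<j\le2p$.

We assign distinct cells $(i_a,j_a)$ to the vertices $a$ so that two conditions hold:

- Each row and each column contains at most $D$ occupied cells.
- For each edge $ab$, the cells $(i_a,j_b)$ and $(i_b,j_a)$ are unoccupied.

The second condition implies that $i_a,j_a,i_b,j_b$ are distinct.

Such an assignment can be found greedily. We reserve the two cells of an edge as soon as both ends are placed. For the next vertex, at most $m/D\le p/8$ rows are full. At most $\Delta D\le p/8$ rows have an occupied cell in the column of a placed neighbor. The same bounds hold for columns. This leaves at least $9p^2/16$ cells, of which at most $(1+\Delta)m=o(p^2)$ are occupied or reserved.

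Put $\delta=\gamma/(32D)$, $W=m^{15}$ and $u_a^\pm=e_{i_a}\pm e_{j_a}$. In this subsection we measure lengths in units of $2\sqrt d$, so the inner points have norm $1/2$. The gadget is given by the following table.

| Index | Points | Copies of each | Purpose |
|---|---|---|---|
| coordinate $i$ | $\pm e_i$ | $(m+1)W$ | bound the diagonal |
| edge $ab$ | $(\pm u_a^-\pm u_b^-)/\sqrt{4+2\delta}$ | $(m+1)W$ | forbid choosing both ends |
| vertex $a$ | $u_a^+/\sqrt{2-2\delta}$ | $W$ | covered if $a$ is chosen |

All but $(m-k)W$ gadget points are to be kept. There are $O(m^{17})$ gadget points, so the requirements of Section 5.1 hold.

**Claim 5.5** *In the YES case, $\log\mathrm{OPT}\le2m\delta^2$.*

**Proof.** For an independent set $J$ of size $k$, let

$$A=I-\delta\sum_{a\in J}\big(e_{i_a}e_{j_a}^\top+e_{j_a}e_{i_a}^\top\big).$$

Then $\|A-I\|\le\delta D\le1/2$. The ellipsoid $x^\top Ax\le1$ contains the inner points, the points $\pm e_i$, and the vertex points of $J$.

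For an edge $ab$, the placement gives $(u_a^-)^\top Au_b^-=0$. The value $(u_a^-)^\top Au_a^-$ is $2+2\delta$ if $a\in J$ and 2 otherwise. Since $J$ is independent, the edge points are covered too. The ellipsoid thus contains $h$ points.

Finally, $\operatorname{tr}(A-I)=0$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Hence $-\log\det A\le\|A-I\|_F^2\le2m\delta^2$. □

**Claim 5.6** *In the NO case, $\log\mathrm{OPT}\ge4m\delta^2$.*

**Proof.** Suppose a feasible ellipsoid has $\log\det\Sigma<4m\delta^2$. Since $4m\delta^2\le d/100$, Lemma 5.4 shows that it contains fewer than $W$ outer points. So it misses fewer than $(m-k+1)W$ gadget points. It therefore covers all coordinate and edge points, and the vertex points of a set $J$ with $|J|\ge k$.

The origin is an interior point, so the ellipsoid has the form $x^\top Ax+2\ell^\top x\le1$ with $A\succ0$. Put $t_i=1-A_{ii}$. The points $\pm e_i$ give $t_i\ge2|\ell_i|$. By Hadamard's inequality,

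$$\det\Sigma=\frac{(1+\ell^\top A^{-1}\ell)^d}{\det A}\ge\prod_iA_{ii}^{-1}\ge\exp\Big(\sum_it_i\Big).\tag{6}$$

Write $s_a=t_{i_a}+t_{j_a}$. For $a\in J$, the covered vertex point gives $(u_a^+)^\top Au_a^+\le2-2\delta+2s_a$. The values of the form $A$ at $u_a^+$ and $u_a^-$ sum to $4-2s_a$. Hence

$$(u_a^-)^\top Au_a^-\ge2+2\delta-4s_a.$$

For an edge $ab$, averaging over its four points gives

$$(u_a^-)^\top Au_a^-+(u_b^-)^\top Au_b^-\le4+2\delta.$$

If both ends lie in $J$, then $s_a+s_b\ge\delta/2$. So one of the four coordinates involved has $t_i\ge\delta/8$.

Deleting from $J$ all vertices that use such a coordinate leaves an independent set. More than $\gamma m$ vertices must therefore be deleted. Each coordinate is used by at most $D$ vertices, so $\sum_it_i>\gamma m\delta/(8D)=4m\delta^2$. This contradicts (6). □

The gap is $2m\delta^2=\Omega(d^2/m)$. This proves Proposition 5.3 for the MVE.

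### 5.3 Minimum Covariance Determinant

The MCD needs a different idea. To second order, choosing gadget points in directions $v_i$ with multiplicities $y_i$ changes the objective by a multiple of $-\sum_{i,j}y_iy_j\langle v_i,v_j\rangle^2$. All these interactions are attractive: choosing one point makes it more favorable to choose another. The only opposing force is the single constraint $|S|=h$. Independent sets, however, require a repulsion along every edge.

We proceed in three steps. First we turn the one constraint into many local repulsions. Then we represent the resulting problem by unit vectors in dimension $d$. Finally we expand the determinant.

**Step 1: Repulsion from one cardinality constraint.** Fix an integer $t\ge30/\xi$. Let $q$ be the least power of two with $(q/t)^t\ge4m$. Put $\Omega=\mathbb F_q^t\times\mathbb F_2$ and $M=|\Omega|$. Then $m\le M=O(m)$ and $q=\Theta(m^{1/t})$.

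For $\omega\in\Omega$, let $\omega'$ be $\omega$ with its last coordinate flipped. Call a function $z$ on $\Omega$ *even* if $z(\omega')=z(\omega)$ for all $\omega$, and *odd* if $z(\omega')=-z(\omega)$ for all $\omega$. With the trace $\mathrm{Tr}:\mathbb F_q\to\mathbb F_2$, define

$$(Tz)(\omega)=\frac1q\sum_{x,y\in\mathbb F_q}z\big(\omega+(y,yx,\dots,yx^{t-1},\mathrm{Tr}(yx^t))\big).$$

The matrix $T$ is symmetric and has unit diagonal. Its other entries are $0$ or $1/q$, with at most $q^2$ nonzero entries in each row. It is a variant of the Wenger graphs, whose spectra are also found by counting roots [4].

The characters of $\Omega$ correspond to the polynomials $P=\sum_{j\le t}P_jx^j$ over $\mathbb F_q$ with $P_t\in\{0,1\}$:

$$\chi_P(\omega_0,\dots,\omega_t)=(-1)^{\mathrm{Tr}(\sum_{j<t}P_j\omega_j)+P_t\omega_t}.$$

The eigenvalue of $T$ at $\chi_P$ is $q^{-1}\sum_{x,y}(-1)^{\mathrm{Tr}(yP(x))}$, which is the number of roots of $P$ in $\mathbb F_q$. In particular $T\succeq0$. Odd characters have $P_t=1$ and eigenvalue at most $t$. Nonconstant even characters have eigenvalue at most $t-1$. Therefore

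$$\sum_\omega z(\omega)=0\quad\Rightarrow\quad z^\top(tI-T)z\ge\frac12\sum_{\{\omega,\omega'\}}\big(z(\omega)+z(\omega')\big)^2.\tag{7}$$

This is the repulsion we need: $z(\omega')$ is pushed towards $-z(\omega)$.

The kernel $V$ of $tI-T$ consists of odd functions. Its dimension is the number of monic polynomials of degree $t$ with $t$ distinct roots:

$$\dim V=\binom qt\ge(q/t)^t=\frac M{2t^t}\ge4m.$$

We use the restricted invertibility theorem in the algorithmic form of Spielman and Srivastava [15, Theorem 2, with $L=I$ and $\epsilon=1/2$]. It states that if $M$ vectors $u_i$ in an $r$-dimensional space satisfy $\sum u_iu_i^\top=I$, then one can find in polynomial time $\lfloor r/4\rfloor$ of them whose Gram matrix has least eigenvalue above $r/(4M)$.

Apply it to the projections of the standard basis vectors onto $V$. We obtain an element $\omega_a$ for each vertex $a$, and a linear map of norm at most $\sqrt{8t^t}$ that extends any prescribed values at these elements to a function in $V$. The pairs $\{\omega_a,\omega_a'\}$ are disjoint, since the chosen projections are linearly independent.

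Now exchange the names $\omega_a$ and $\omega_a'$ with probability $1/2$, independently for each $a$. For a fixed $\sigma\in\{\pm1\}^m$, prescribing $f(\omega_a)=\sigma_a$ then amounts to prescribing independent random signs at the original elements. By Hoeffding's inequality, with probability at least $1-2M\exp(-q^2/(16t^t))=1-o(1)$ there is

$$f\in V\quad\text{with }f(\omega_a)=\sigma_a\text{ for all }a\text{ and }\|f\|_\infty\le q.\tag{8}$$

Let $w=\gamma/(18\Delta^2)$. Choose a constant integer $Q$ such that $U:=\gamma wQ^2m\ge tM$, and let $R=Qq$. Call $z$ *admissible* if $z\in\{-R,\dots,R\}^\Omega$ and $\sum_\omega z(\omega)=0$. Write $z_a=z(\omega_a)$ and $z_a'=z(\omega_a')$. Orient the edge set $E$ of $G$ arbitrarily, and define

$$\Phi(z)=z^\top(tI-T)z+\sum_a(|z_a|-Q)^2+w\Big[Q^2(|E|-2m)+Q\sum_a(\deg a-2)z_a-\sum_{ab\in E}z_az_b'\Big].$$

For $\sigma\in\{\pm1\}^m$, let $J=\{a:\sigma_a=1\}$, and let $H(\sigma)$ be the number of edges inside $J$ minus $|J|$. If $z_a=-z_a'=Q\sigma_a$ for all $a$, then the square bracket equals $4Q^2H(\sigma)$.

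**Claim 5.7** *In the YES case, with probability $1-o(1)$, some admissible $z$ has $\Phi(z)\le-4wQ^2k+U$.*

**Proof.** Let $\sigma$ describe an independent set of size $k$, and take $f$ from (8). Obtain $z$ by rounding $Qf$ towards zero. Then $z$ is odd and admissible, and $z_a=-z_a'=Q\sigma_a$. The rounding error $e=z-Qf$ satisfies

$$z^\top(tI-T)z=e^\top(tI-T)e\le tM\le U.$$

The remaining terms of $\Phi$ sum to $-4wQ^2k$. □

**Claim 5.8** *In the NO case, every admissible $z$ has $\Phi(z)\ge-4wQ^2k+3U$.*

**Proof.** Let $\sigma_a$ be the sign of $z_a$, taken to be $1$ at zero. Put

$$x_a=z_a-Q\sigma_a,\qquad x_a'=z_a'+Q\sigma_a,\qquad r^2=\sum_a\big(x_a^2+x_a'^2\big).$$

By (7), the first two terms of $\Phi$ sum to at least $\sum_a\big(\tfrac12(x_a+x_a')^2+x_a^2\big)\ge r^2/4$.

Expand the bracket in $x$ and $x'$. The coefficient of $x_a$ is at most $2\Delta Q$ in absolute value, and that of $x_a'$ is at most $\Delta Q$. So the bracket is at least $4Q^2H(\sigma)-3\Delta Q\sqrt m\,r-\Delta r^2$. Since $w\Delta\le1/8$,

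$$\Phi(z)\ge4wQ^2H(\sigma)+\frac{r^2}8-3w\Delta Q\sqrt m\,r\ge4wQ^2H(\sigma)-18w^2\Delta^2Q^2m=4wQ^2H(\sigma)-U.$$

Deleting one end of each edge inside $J$ leaves an independent set of size at least $-H(\sigma)$. Hence $H(\sigma)>-k+\gamma m$, and the claim follows. □

**Step 2: Unit vectors in dimension $d$.** Number the elements of $\Omega$ by $1,\dots,M$. We can write

$$\Phi(z)=\sum_i\varphi_i(z_i)-z^\top Nz.$$

Here $N$ is symmetric with zero diagonal. Its entries lie in $[0,1]$, and at most $q^2+\Delta$ in each row are nonzero. On $\{-R,\dots,R\}$, the first differences of each $\varphi_i$ are $O(R)$, and the second differences are at least $-4Q$.

Consider the matrix with unit diagonal and off-diagonal entries $\sqrt{N_{ij}/q^5}$. Its off-diagonal row sums are $o(1)$. So it is the Gram matrix of unit vectors $b_1,\dots,b_M\in\mathbb R^M$ with $\|\sum_i b_ib_i^\top\|\le2$. For $Z_y=\sum_iy_ib_ib_i^\top$ we have

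$$\|Z_y\|_F^2=\|y\|^2+q^{-5}y^\top Ny.$$

Substitute $y_i=z_i+R$. Admissible vectors become the $y\in\{0,\dots,2R\}^M$ with $\sum_iy_i=RM$, and

$$\frac{\Phi(z)}{2q^5}=\text{const}+\sum_i\sum_{j=1}^{y_i}c_{ij}-\frac12\|Z_y\|_F^2.\tag{9}$$

The constant is explicit. The $c_{ij}$ are the first differences of $z_i^2/2+\varphi_i(z_i)/(2q^5)$, shifted by $R(1+q^{-5}\sum_lN_{il})$. For large $m$, they satisfy $c_{i1}\le\dots\le c_{i,2R}$ and $|c_{ij}|=O(R)$.

A random projection now reduces the dimension from $M$ to $d$. Our choice of $t$ ensures that $q^{10}\sqrt M\le d\le M$ for large $m$.

**Lemma 5.9** *Let $\Gamma$ be a $d\times M$ matrix of independent standard normal variables, and let $v_i=\Gamma b_i/\|\Gamma b_i\|$. With probability $1-o(1)$, we have $\|\sum_iv_iv_i^\top\|\le\beta:=36M/d$, and all $y\in\{0,\dots,2R\}^M$ satisfy*

$$\Big\|\sum_iy_i\big(v_iv_i^\top-I/d\big)\Big\|_F^2=\|Z_y\|_F^2+O(M/q^7).$$

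**Proof.** We use standard Gaussian concentration bounds [18]. The matrix $\Gamma$ lies in the convex set $\mathcal C=\{\|\Gamma\|\le3\sqrt M\}$ except with probability $e^{-M/2}$. With probability $1-o(1)$, all the numbers $\|\Gamma b_i\|^2/d$ are $1+O(\sqrt{\log M/d})$. These two facts give the bound $\beta$.

The matrix with entries $\langle v_i,v_j\rangle^2$ then has row sums at most $\beta$. Hence

$$\Big\|\sum_ia_iv_iv_i^\top\Big\|_F\le\sqrt\beta\,\|a\|\qquad\text{for all }a\in\mathbb R^M.\tag{10}$$

Fix $y$ and write $Z=Z_y$. Then $\|Z\|\le4R$ and $\|Z\|_F\le4R\sqrt M$. Let $F(\Gamma)$ be the Frobenius norm of the traceless part of $\Gamma Z\Gamma^\top/d$.

For a standard normal $u\in\mathbb R^d$, the traceless part of $uu^\top$ has mean zero and expected squared norm $(d-1)(d+2)$. Diagonalizing $Z$ therefore gives

$$\mathbb EF^2=\frac{(d-1)(d+2)}{d^2}\|Z\|_F^2.$$

On $\mathcal C$, the function $F$ is $\ell$-Lipschitz for the Frobenius norm, with $\ell=24R\sqrt M/d$. Let $\tilde F$ be $F$ composed with the nearest-point projection onto $\mathcal C$. It is $\ell$-Lipschitz everywhere. Consecutive terms of the list

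$$\|Z\|_F,\qquad(\mathbb EF^2)^{1/2},\qquad(\mathbb E\tilde F^2)^{1/2},\qquad\mathbb E\tilde F$$

differ by $O(\ell)$. For the first pair this follows from the formula above. For the second, $F=\tilde F$ outside an event of probability $e^{-M/2}$, and both have polynomially bounded fourth moments. For the third, $\operatorname{Var}\tilde F=O(\ell^2)$.

Gaussian concentration gives $|\tilde F-\mathbb E\tilde F|\le2\ell\sqrt{M\log(2R+1)}$, except with probability $2(2R+1)^{-2M}$. A union bound over the $(2R+1)^M$ vectors $y$ now gives, for all of them,

$$F=\|Z_y\|_F+O\big(RM\sqrt{\log M}/d\big).$$

By (10), replacing $\Gamma Z_y\Gamma^\top/d$ by $\sum_iy_iv_iv_i^\top$ causes an error of the same order. After squaring, the error is $O(R^2M^{3/2}\sqrt{\log M}/d)$. This is $O(M/q^7)$, because $R=O(q)$, $\sqrt{\log M}=O(q)$ and $d\ge q^{10}\sqrt M$. □

**Step 3: The data set.** The remaining parameters are

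$$W=\Big\lceil\frac h{Mq^{10}}\Big\rceil,\qquad g=RMW,\qquad \nu=1+\frac{3g}h,\qquad\tau=\frac{4dW}{\nu h}=\Theta\Big(\frac d{Mq^{10}}\Big).$$

For each $1\le i\le M$ and $1\le j\le2R$, the gadget contains a block of $W$ copies of

$$x_{ij}=2\sqrt{d(1+\tau c_{ij})}\;v_i.$$

We have $\tau c_{ij}=o(1)$. The gadget has $2g=O(n/q^9)$ points, and the sum of $xx^\top$ over them has norm $O(WRd\beta)=O(n/q^9)$. So Lemma 5.4 applies. An optimal subset consists of all inner points and $g$ gadget points.

We may assume that it consists of whole blocks. Indeed, $\det C(S)$ is the determinant of the second moment matrix of the vectors $(1,x)$, $x\in S$. This matrix is an affine function of the fractions taken from the blocks. So $\log\det C(S)$ is concave in these fractions. They range over $[0,1]^{2RM}$ with sum $RM$, and all vertices of this polytope are integral.

**Claim 5.10** *For an explicit number $v_0$,*

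$$\log\mathrm{OPT}=v_0+\tau^2\Big(\frac1{2q^5}\min_{z\text{ admissible}}\Phi(z)+O(M/q^7)\Big)+o(1).$$

**Proof.** Let $S$ consist of the inner points and a set $Y$ of $RM$ blocks. Let $y_i$ be the number of chosen blocks in direction $v_i$. Put

$$E_1=\sum_iy_i\big(v_iv_i^\top-I/d\big),\qquad E_2=\sum_{(i,j)\in Y}c_{ij}v_iv_i^\top,\qquad\mu=\frac Wh\sum_{(i,j)\in Y}x_{ij}.$$

By statement 4 of Lemma 5.4, up to an error of Frobenius norm $O(m^{-7})$,

$$C(S)=\Big(1-\frac gh\Big)I+\frac Wh\sum_{(i,j)\in Y}x_{ij}x_{ij}^\top-\mu\mu^\top=\nu(I+B),\qquad B=\tau E_1+\tau^2E_2-\frac{\mu\mu^\top}\nu.$$

Lemma 5.9 and (10) give

$$\|E_1\|=O(R\beta),\qquad\|E_1\|_F=O(R\sqrt M),$$

$$\|E_2\|=O(R^2\beta),\qquad\|E_2\|_F=O(R^2\sqrt{\beta M}).$$

Since $\|\sum_ia_iv_i\|^2\le\beta\|a\|^2$, we also have $\|\mu\|^2=O(\tau^2R^2M^2/d^2)$.

Now use $\beta\ge1$, $\tau\beta=O(q^{-10})$, $R=O(q)$ and $d\ge q^{10}\sqrt M$. We obtain

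$$\|B\|=O(q^{-9}),\qquad\|B-\tau E_1\|_F=O(\tau\sqrt M/q^8),\qquad\|\mu\|^2=O(\tau^2M/q^{18}).$$

In particular, $I+B$ is close to $I$, and the error $O(m^{-7})$ changes the log determinant by $o(1)$. As $\operatorname{tr}E_1=0$, Taylor's formula gives

$$\begin{aligned}\log\det(I+B)&=\operatorname{tr}B-\tfrac12\|B\|_F^2+O\big(\|B\|\,\|B\|_F^2\big)\\&=\tau^2\Big(\sum_{(i,j)\in Y}c_{ij}-\tfrac12\|E_1\|_F^2+O(M/q^7)\Big).\end{aligned}$$

By Lemma 5.9, we may replace $\|E_1\|_F^2$ by $\|Z_y\|_F^2$. All error bounds are uniform in $Y$. For given $y$, the sum of the $c_{ij}$ is smallest when $Y$ takes the first $y_i$ blocks in each direction. The claim now follows from (9). □

By Claims 5.7 and 5.8, the bounds on $\min\Phi$ in the two cases differ by $2U\ge M$. By Claim 5.10, the bounds on $\log\mathrm{OPT}$ differ by

$$\Omega\big(\tau^2M/q^5\big)=\Omega\big(d^2/(Mq^{25})\big).$$

Since $M=O(m)$ and $q^{25}=O(m^{5\xi/6})$, this exceeds $2d^2/m^{1+\xi}$ for large $m$. Every step can be carried out in randomized polynomial time to the precision needed for the rounding in Section 5.1. This proves Proposition 5.3 for the MCD and completes the proof of Theorem 5.1. □
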